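# Lattice-Based Graded Logic: Nearly Tight Bounds on the Use of Distributivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatalic and Froidevaux axiomatized a multimodal logic whose operators are indexed by the distributive lattice generated by a finite poset of certainty grades. We study how much of this lattice a derivation has to use. Let the poset have $n$ elements and $J$ nonempty antichains. Every theorem $f$ can be derived with at most $|f|J$ distinct instances of the distributivity axiom. Conversely, for every $0<\varepsilon<1$ there is a constant $c$ such that, whenever $J\ge n^c$, some theorem of length at most $n^c$ requires $J^{1-\varepsilon}$ instances. Similar bounds hold for the number of grades to which the join axiom is applied. The lower bounds allow grade expressions of any length, the S5 axioms, and substitution of formulas for atoms, but not substitution for grades. The proof uses Brouwer's fixed point theorem to construct lattices that satisfy prescribed instances of distributivity.

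## 1. INTRODUCTION

Partially ordered grades allow uncertain information from several sources to be combined without a common scale. In the multimodal logic of [Chatalic & Froidevaux 1992], the formula $[\alpha]p$ says that $p$ has certainty at least $\alpha$. Chaining two pieces of knowledge produces the meet of their grades, and pooling two arguments for one conclusion produces the join. The axiom system $\Sigma_\Gamma$ given there contains the calculus of grades itself. In particular it has a join axiom, for pooling, and a distributivity axiom, which makes the resulting grade independent of the order of the steps.

The completeness theorem for $\Sigma_\Gamma$ makes these axioms available for all grades. A given formula mentions only a few grades, so one may hope for a stronger theorem, in which a valid formula is derived from polynomially many instances of distributivity and polynomially many intermediate grades. We show that the number $J$ of nonempty antichains of initial grades decides whether this is possible. For a theorem $f$, both quantities can be kept to $O(|f|J)$ (Theorem 1). If $J$ exceeds a suitable power of the number $n$ of initial grades, some theorem of length polynomial in $n$ requires $J^{1-\varepsilon}$ of each (Theorem 4). This holds whatever the shape of the partial order, and the hard theorems have no nested modalities.

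Exponential lower bounds for modal axiom systems go back to [Hrubeš 2007]. Those bounds concern the axiom K, and the substitution rule can shorten such derivations exponentially [Jeřábek 2009]. The bounds proved here concern the calculus of grades. They survive substitution of formulas for atoms, and even the addition of the S5 axioms.

The main difficulty is that one instance of distributivity may contain arbitrarily long expressions. The usual approximation arguments pay for each operation in an expression, and so cannot count such instances. We construct a lattice in which only a fixed number of expressions per instance has to be paid for. Its construction involves two kinds of corrections, each of which can undo the other, and a fixed point argument reconciles them.

Section 2 recalls the logic and defines the cost of a derivation. Section 3 gives a semantics for individual derivations and proves the upper bound. Section 4 proves the lower bounds. Section 5 considers two ways of strengthening the system, and Section 6 discusses earlier work.

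## 2. THE LANGUAGE

### 2.1 GRADES

Let $(\Gamma_0,\preccurlyeq)$ be a poset with $n\ge2$ elements, called *generators*, and with greatest element $\top$. Let $\Gamma^*$ be the set of expressions built from the generators with $\wedge$ and $\vee$. Iterated meets and joins are bracketed to the left.

Let $\Omega$ be the set of nonempty upward closed subsets of $\Gamma_0$, and put $J=|\Omega|$. Taking minimal elements shows that $J$ is the number of nonempty antichains. Every member of $\Omega$ contains $\top$, so $J\le2^{n-1}$. Define

$$\|a\|=\{y\in\Omega:a\in y\}\ \ (a\in\Gamma_0),\qquad \|\alpha\wedge\beta\|=\|\alpha\|\cap\|\beta\|,\qquad \|\alpha\vee\beta\|=\|\alpha\|\cup\|\beta\|.$$

Each $\|\alpha\|$ is nonempty and closed under taking supersets in $\Omega$. We write $\alpha\preccurlyeq\beta$ when $\|\alpha\|\subseteq\|\beta\|$. Identifying expressions with the same value gives the standard representation of the distributive lattice $\Gamma$ freely generated by $\Gamma_0$. Its elements are the *grades*.

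**Example 1:** A single totally ordered scale has $J=n$. If $m$ experts use unrelated scales, each with $\ell$ levels below $\top$, then $J=(\ell+1)^m$. If the generators other than $\top$ are pairwise incomparable, then $J=2^{n-1}$.

### 2.2 AXIOM SYSTEM

Formulas are built from atoms with the Boolean connectives and the operators $[\alpha]$, for $\alpha\in\Gamma^*$. We allow as many atoms as needed. The length $|f|$ counts all symbols of $f$, including those inside the operators. One atom $p_0$ is reserved for expressing the order, and we abbreviate

$$\alpha\sqsubseteq\beta\quad\text{for the formula}\quad[\beta]p_0\to[\alpha]p_0.$$

The system $\Sigma_\Gamma$ of [Chatalic & Froidevaux 1992] is as follows.

**Axiom schemes:**

- (C) all instances of classical tautologies
- (K) $[\alpha](A\to B)\to([\alpha]A\to[\alpha]B)$
- (D) $\neg[\top]\mathit{false}$
- (A1) $([\alpha]A\wedge[\beta]A)\to[\alpha\vee\beta]A$ (the join axiom)
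- (A2) $([\alpha]p_0\vee[\beta]p_0)\to[\alpha\wedge\beta]p_0$
- (A3) $[\alpha\vee\beta]p_0\to([\alpha]p_0\wedge[\beta]p_0)$
- (A4) $\alpha\wedge(\beta\vee\gamma)\sqsubseteq(\alpha\wedge\beta)\vee(\alpha\wedge\gamma)$ (the distributivity axiom)
- (A5) $a\sqsubseteq a'$, for generators $a\prec a'$

**Inference rules:**

- (R0) modus ponens
- (R1) from $A$ infer $[\top]A$
- (R2) from $\alpha\sqsubseteq\beta$ and $\alpha\sqsubseteq\gamma$ infer $\alpha\sqsubseteq\beta\wedge\gamma$
- (R3) from $\alpha\sqsubseteq\beta$ infer $[\beta]A\to[\alpha]A$

A derivation is a sequence of formulas, each an axiom or inferred from earlier ones. Lines may be reused.

Our lower bounds hold for a stronger system $\Sigma_\Gamma^+$. It also has the S5 schemes $[\alpha]A\to A$ and $\neg[\alpha]A\to[\alpha]\neg[\alpha]A$, and the rule (Sub) of uniform substitution of formulas for atoms.

### 2.3 THE COST OF A DERIVATION

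**DEFINITION:** For a derivation $\pi$:

- $d(\pi)$ is the number of distinct instances of A4 in $\pi$;
- $g(\pi)$ is the number of distinct grades in $\Gamma$ that occur as $\alpha$ or $\beta$ in an instance of A1 in $\pi$.

Neither measure charges for the other axioms and rules, or for the length of an expression. A derivation has at least $d(\pi)$ lines and at least $g(\pi)/2$ lines.

We call a formula *elementary* if it is derivable in $\Sigma_\Gamma$ without A1 and A4. By A2, A3, R2 and R3, it is elementary that a meet is below its arguments, that a join is above them, and that the factors of a meet inside an operator may be rearranged. By induction on $\alpha$, the formula $\alpha\sqsubseteq\top$ is derivable without A4, using A1 for one pair of expressions per join in $\alpha$.

## 3. SEMANTICS AND AN UPPER BOUND

### 3.1 FRAMES FOR A GIVEN DERIVATION

For $I\subseteq\Gamma^*$, let $\mathfrak F_I$ be the frame with worlds $0$ and $1$ in which $R_\alpha$ is the identity if $\alpha\in I$, and the universal relation otherwise. For a family $\mathcal I$ of subsets of $\Gamma^*$, write $\alpha\le_{\mathcal I}\beta$ if every member of $\mathcal I$ containing $\beta$ contains $\alpha$. This is a preorder.

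**DEFINITION:** The family $\mathcal I$ **fits** a derivation $\pi$ if the following hold.

- i) The preorder $\le_{\mathcal I}$ contains the order of $\Gamma_0$. In it, $\alpha\wedge\beta$ is always a greatest lower bound of $\alpha$ and $\beta$, and $\alpha\vee\beta$ is always an upper bound.
- ii) For each instance of A1 in $\pi$, every $I\in\mathcal I$ containing $\alpha$ and $\beta$ contains $\alpha\vee\beta$.
- iii) For each instance of A4 in $\pi$, we have $\alpha\wedge(\beta\vee\gamma)\le_{\mathcal I}(\alpha\wedge\beta)\vee(\alpha\wedge\gamma)$.

**LEMMA 1:** *If $\mathcal I$ fits a derivation $\pi$ in $\Sigma_\Gamma^+$, then every line of $\pi$ is valid in all the frames $\mathfrak F_I$, $I\in\mathcal I$.*

PROOF: If $\alpha\le_{\mathcal I}\beta$, then $R_\alpha\subseteq R_\beta$ in all these frames, so $[\beta]A\to[\alpha]A$ is valid in them. Otherwise some $I$ contains $\beta$ but not $\alpha$, and making $p_0$ true only at $0$ refutes $\alpha\sqsubseteq\beta$ in $\mathfrak F_I$. Thus $\alpha\sqsubseteq\beta$ is valid in all the frames exactly when $\alpha\le_{\mathcal I}\beta$.

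It follows that R3 preserves validity in this class of frames. By i), so does R2, and A2, A3 and A5 are valid. By iii), the instances of A4 in $\pi$ are valid. For an instance of A1 in $\pi$, either one of $R_\alpha,R_\beta$ is universal, or by ii) all three relations are the identity. In both cases the instance is valid. The remaining axioms and rules, including (Sub), are sound for any frame of equivalence relations. ∎

The principal ideals $\{\alpha:\alpha\preccurlyeq\beta\}$ form a family whose preorder is $\preccurlyeq$, and this family fits every derivation. Hence $\alpha\sqsubseteq\beta$ is derivable only if $\alpha\preccurlyeq\beta$.

### 3.2 NORMAL FORMS

For $y\in\Omega$, let $m_y$ be the meet of the elements of $y$, in a fixed order.

**LEMMA 2:** *Let $\alpha$ contain $N$ joins. The formulas*

$$[\alpha]A\leftrightarrow\bigwedge_{y\in\|\alpha\|}[m_y]A$$

*are derivable in $\Sigma_\Gamma$ using at most $NJ$ instances of A4, and using A1 for at most $N(J+1)$ pairs of expressions. The instances and pairs do not depend on $A$.*

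PROOF: For $y\in\|\alpha\|$, induction on $\alpha$ shows that $m_y\sqsubseteq\alpha$ is elementary. This gives the implication from left to right.

For the converse, we show by induction on $\beta$ that for every expression $\kappa$, all the formulas

$$\bigwedge_{z\in\|\beta\|,\ z\supseteq y}[m_z\wedge\kappa]A\ \to\ [(m_y\wedge\kappa)\wedge\beta]A\qquad(y\in\Omega,\ A\text{ arbitrary})$$

can be derived with a total of at most $J$ instances of A4 and $J$ pairs for each join in $\beta$.

1) Let $\beta$ be a generator $a$. Take $z=y\cup\{a':a\preccurlyeq a'\}$. Then $(m_y\wedge\kappa)\wedge a\sqsubseteq m_z\wedge\kappa$ is elementary, and R3 applies.

2) Let $\beta=\beta_1\vee\beta_2$. Use the induction hypothesis for $(\beta_1,\kappa)$ and $(\beta_2,\kappa)$. For each $y$, apply A1 to $(m_y\wedge\kappa)\wedge\beta_1$ and $(m_y\wedge\kappa)\wedge\beta_2$, and conclude with one instance of A4 and R3.

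3) Let $\beta=\beta_1\wedge\beta_2$, and assume the antecedent. If $z\in\|\beta_1\|$ and $z\supseteq y$, then every superset of $z$ in $\|\beta_2\|$ lies in $\|\beta\|$. So the induction hypothesis for $(\beta_2,\kappa)$ gives, after rearranging, $[m_z\wedge(\kappa\wedge\beta_2)]A$. The induction hypothesis for $(\beta_1,\kappa\wedge\beta_2)$ and another rearrangement give the consequent.

Finally take $\beta=\alpha$, $\kappa=\top$ and $y=\{\top\}$. The formulas $m_z\wedge\top\sqsubseteq m_z$ are elementary, and $\alpha\sqsubseteq(\top\wedge\top)\wedge\alpha$ costs at most $N$ further pairs. ∎

**THEOREM 1 (Upper bound):** *Every theorem $f$ of $\Sigma_\Gamma$ has a derivation $\pi$ in $\Sigma_\Gamma$ with $d(\pi)\le|f|J$ and $g(\pi)\le4|f|J$.*

PROOF: Let $A\mapsto A^\circ$ fix atoms, commute with the Boolean connectives, and satisfy $([\alpha]A)^\circ=\bigwedge_{y\in\|\alpha\|}[m_y]A^\circ$. We check that the translation of every theorem is elementary.

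The translations of C and A1–A5 are tautologies. That of K follows from K for the expressions $m_y$. That of D follows from D, since $m_{\{\top\}}=\top$. The rule R0 is preserved, and R1 is simulated using $m_y\sqsubseteq\top$. By the remark after Lemma 1, a conclusion of R2 or R3 has the form $[\beta]A\to[\alpha]A$ with $\alpha\preccurlyeq\beta$, so its translation is a tautology.

Thus $f^\circ$ is elementary. We derive $f\leftrightarrow f^\circ$ by induction on subformulas, using Lemma 2 for each operator of $f$. Replacement of equivalents under $[m_y]$ needs neither A1 nor A4. As $f$ contains at most $|f|$ joins, we obtain $d(\pi)\le|f|J$ and $g(\pi)\le2|f|(J+1)\le4|f|J$. ∎

## 4. LOWER BOUNDS

### 4.1 THE HARD FORMULAS

Fix integers $t\ge1$ and $q\ge2$. Put $k=t^2+1$ and $V=\{1,\dots,k\}\times\{1,\dots,q\}$. The elements of $V$ are *vertices*, and those with first coordinate $j$ form *column* $j$.

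**DEFINITION:** A **graded code** consists of expressions $\gamma_u$ $(u\in V)$ and a set $Y\subseteq\Omega$ with $|Y|\ge2$, such that the sets $W(y)=\{u:y\in\|\gamma_u\|\}$ satisfy:

- for $y\in Y$, the set $W(y)$ has exactly one vertex in each column;
- for distinct $y,y'\in Y$, we have $|W(y)\cap W(y')|<t$.

With a graded code we associate the numbers

$$r=\lceil4\log_2|Y|\rceil+1,\qquad b=(rk)^t,$$

the expression $\theta=\bigwedge_{j\le k}\bigvee_{v\le q}\gamma_{(j,v)}$, and the formula $f=H\to[\theta]p$, where

$$H=\bigwedge_{u\in V}\bigvee_{i\le t^2}x_{u,i}\ \wedge\bigwedge_{u\ne u',\ i\le t^2}\big(x_{u,i}\wedge x_{u',i}\to[\gamma_u\wedge\gamma_{u'}]p\big).$$

Here $p$ and the $x_{u,i}$ are distinct atoms other than $p_0$. Note that $Y\subseteq\|\theta\|$.

Intuitively, each vertex is a source that reports one of $t^2$ outcomes. Two sources that agree support $p$ with the meet of their grades. The conclusion expresses that among $t^2+1$ sources, two must agree.

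Let $X$ be the set of *colourings* $\chi:V\to\{1,\dots,t^2\}$, with the uniform probability. An expression $\gamma_u\wedge\gamma_{u'}$ with $u\ne u'$ and $\chi(u)=\chi(u')$ is an *agreement* of $\chi$.

**LEMMA 3:** *The formula $f$ is a theorem of $\Sigma_\Gamma$. If $\mathcal I$ fits a derivation of $f$ in $\Sigma_\Gamma^+$, and $I\in\mathcal I$ contains all the agreements of some colouring, then $\theta\in I$.*

PROOF: Let $\chi$ be a colouring. If $y\in\|\theta\|$, then $W(y)$ meets all $k$ columns, so it has two vertices of the same colour. Thus $\|\theta\|$ is covered by the sets $\|\alpha\|$, where $\alpha$ ranges over the agreements of $\chi$. By Lemma 2, the conjunction of the corresponding formulas $[\alpha]p$ provably implies $[\theta]p$. Since $H$ tautologically implies the disjunction of these conjunctions over all $\chi$, the formula $f$ is a theorem.

Now suppose $I$ contains the agreements of $\chi$. In $\mathfrak F_I$, make $p$ true only at $0$, and make $x_{u,i}$ true exactly when $\chi(u)=i$. Then $[\alpha]p$ holds at $0$ exactly when $\alpha\in I$. So $H$ holds at $0$, and Lemma 1 gives $\theta\in I$. ∎

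We fix a graded code in Sections 4.2 to 4.4.

### 4.2 SUNFLOWERS

**DEFINITIONS:**

- A **sunflower** is an $r$-element set $F\subseteq Y$ such that $W(y)\cap W(y')$ is the same for all distinct $y,y'\in F$. This intersection is its **core**. It has fewer than $t$ vertices.
- A colouring **kills** $F$ if two vertices of the core have the same colour.
- For $S\subseteq Y$, $\operatorname{iso}(S)$ is the set of points of $S$ that belong to no sunflower contained in $S$.
- For a family $\mathcal A$ of sunflowers, the **support** $\operatorname{supp}\mathcal A$ is their union. The set $\operatorname{bad}(\mathcal A)$ consists of the colourings that kill every member of $\mathcal A$ but fail to kill some sunflower contained in $\operatorname{supp}\mathcal A$.

If $F\subseteq\|\gamma_u\wedge\gamma_{u'}\|$, then the core of $F$ contains $u$ and $u'$. Therefore:

$$\text{if $\alpha$ is an agreement of $\chi$, then $\chi$ kills every sunflower contained in $\|\alpha\|$.}\tag{1}$$

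The next two lemmas show that the sets $\operatorname{iso}$ and $\operatorname{bad}$ are small, even when accumulated along a chain.

**LEMMA 4:** *(a) Every subset of $Y$ with more than $b$ elements contains a sunflower.*

*(b) If $S_1\subseteq\dots\subseteq S_m\subseteq Y$, then $\bigcup_i\operatorname{iso}(S_i)$ has at most $b$ elements.*

PROOF: (a) This is the argument of [Erdős & Rado 1960]. Consider a family of distinct sets of size at most $k$, with pairwise intersections of size less than $s$, in which no $r$ members have equal pairwise intersections. We claim that it has at most $(rk)^s$ members. This is clear for $s=0$.

For $s>0$, a maximal pairwise disjoint subfamily has fewer than $r$ members. Its union has at most $(r-1)k$ points and meets every nonempty member. Apply the induction hypothesis to the members containing one such point, with that point deleted. The family has at most $1+(r-1)k(rk)^{s-1}\le(rk)^s$ members. The sets $W(y)$ are distinct, so $s=t$ gives (a).

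(b) Suppose the union contains a sunflower $F$. For each $y\in F$ choose an index $i$ with $y\in\operatorname{iso}(S_i)$, and consider a point with the largest chosen index $i$. Then $F\subseteq S_i$, so this point is not in $\operatorname{iso}(S_i)$, a contradiction. Now apply (a). ∎

**LEMMA 5:** *(a) A given sunflower is killed with probability less than $1/2$.*

*(b) If $\mathcal A_1\subseteq\dots\subseteq\mathcal A_m$ are families of sunflowers, then $\bigcup_i\operatorname{bad}(\mathcal A_i)$ has probability at most $1/(2|Y|^2)$.*

PROOF: (a) A core contains fewer than $t^2/2$ pairs, and each is monochromatic with probability $1/t^2$.

(b) Let $\sigma$ be the core of a sunflower contained in $\operatorname{supp}\mathcal A_m$. Take the least $i$ for which $\operatorname{supp}\mathcal A_i$ contains a sunflower $F=\{y_1,\dots,y_r\}$ with core $\sigma$. Choose $F_1,\dots,F_r\in\mathcal A_i$ with $y_s\in F_s$.

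Suppose that $\chi\in\operatorname{bad}(\mathcal A_j)$ is witnessed by a sunflower with core $\sigma$. Then $j\ge i$. So $\chi$ kills $F_1,\dots,F_r$ and is injective on $\sigma$.

Condition on an injective colouring of $\sigma$. The core of $F_s$ lies in $W(y_s)$, and the sets $W(y_s)\setminus\sigma$ are pairwise disjoint. Hence the $r$ events "$\chi$ kills $F_s$" are independent. Each has probability at most $1/2$, because a pair inside $\sigma$ is not monochromatic, and any other pair is so with probability $1/t^2$.

Thus $\sigma$ contributes probability at most $2^{-r}$. There are at most $|Y|^2$ cores, and $2^r\ge2|Y|^4$. ∎

### 4.3 THE JOIN AXIOM

**THEOREM 2:** *Every derivation $\pi$ in $\Sigma_\Gamma^+$ of the formula $f$ of a graded code satisfies $g(\pi)\ge|Y|/b-1$.*

PROOF: Let $G$ be the set of grades counted by $g(\pi)$, and suppose $(|G|+1)b<|Y|$. Start with $Y'=Y$. As long as $\operatorname{iso}(\|\alpha\|\cap Y')$ is nonempty for some $\alpha\in G$, delete that set from $Y'$. For fixed $\alpha$, the successive sets $\|\alpha\|\cap Y'$ form a chain, so $\alpha$ causes at most $b$ deletions by Lemma 4(b). At the end $|Y'|>b$, and $Y'$ contains a sunflower $F_0$.

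Let $\mathcal A(\alpha)$ be the family of all sunflowers contained in $\|\alpha\|\cap Y'$. Since $|G|<|Y|$, Lemma 5 provides a colouring $\chi$ that does not kill $F_0$ and lies in none of the sets $\operatorname{bad}(\mathcal A(\alpha)\cup\mathcal A(\beta))$, for $\alpha,\beta\in G$. Put

$$I=\{\alpha\in\Gamma^*:\chi\text{ kills every member of }\mathcal A(\alpha)\}.$$

This set is downward closed for $\preccurlyeq$. For $\alpha,\beta\in G$, the deletions ensure that $\mathcal A(\alpha)\cup\mathcal A(\beta)$ has support $\|\alpha\vee\beta\|\cap Y'$. By the choice of $\chi$, if such $\alpha$ and $\beta$ lie in $I$, so does $\alpha\vee\beta$.

Hence $I$ and the principal ideals form a family that fits $\pi$, with preorder $\preccurlyeq$. By (1), $I$ contains the agreements of $\chi$. But $\theta\notin I$, because $F_0\in\mathcal A(\theta)$. This contradicts Lemma 3. ∎

The same proof applies if every formula $[\beta]A\to[\alpha]A$ with $\alpha\preccurlyeq\beta$ is added as an axiom.

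### 4.4 THE DISTRIBUTIVITY AXIOM

To count instances of A4 we must allow A1 for all expressions. We therefore evaluate expressions in a lattice, which need not be distributive.

A *state* is a pair $(Y',X')$ with $Y'\subseteq Y$ and $X'\subseteq X$. In a given state, let $\operatorname{cl}\mathcal A$ be the family of those sunflowers $F\subseteq\operatorname{supp}\mathcal A$ that are killed by every $\chi\in X'$ killing all members of $\mathcal A$.

This operation is extensive and monotone. It changes neither the support of $\mathcal A$ nor the set of colourings in $X'$ that kill all members of $\mathcal A$, so it is idempotent. The closed families thus form a lattice under inclusion. Define $h(\alpha)$ in this lattice, and an auxiliary set $S(\alpha)\subseteq Y'$, as follows.

| Expression | $h$ | $S$ |
|---|---|---|
| generator $a$ | all sunflowers contained in $S(a)$ | $\lVert a\rVert\cap Y'$ |
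| $\alpha\wedge\beta$ | $h(\alpha)\cap h(\beta)$ | $\operatorname{supp}h(\alpha)\cap\operatorname{supp}h(\beta)$ |
| $\alpha\vee\beta$ | $\operatorname{cl}(h(\alpha)\cup h(\beta))$ | $\operatorname{supp}h(\alpha)\cup\operatorname{supp}h(\beta)$ |

The family $h(a)$ is closed because it contains every sunflower inside its support. Induction on $\alpha$ gives

$$\operatorname{supp}h(\alpha)\subseteq S(\alpha)\subseteq\|\alpha\|\cap Y',\tag{2}$$

and also the following monotonicity:

$$\text{if $Y'$ grows and $X'$ shrinks, then $h(\alpha)$ and $S(\alpha)$ grow.}\tag{3}$$

**DEFINITION:** Let $T$ be a finite set of expressions. The **errors** of a state are the elements of the sets $\operatorname{iso}(S(\alpha))$ and $\operatorname{bad}(h(\alpha))\cap X'$, for $\alpha\in T$. The state is **clean** if it has no errors.

We do not require $T$ to be closed under subexpressions. Every error belongs to $Y'$ or $X'$, so it is natural to delete errors one after another. By (3), however, deletions from $Y'$ and from $X'$ move $h(\alpha)$ in opposite directions. The successive values need not form a chain, and Lemmas 4 and 5 do not bound the total loss. The next lemma avoids this iteration.

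**LEMMA 6:** *For every finite $T\subseteq\Gamma^*$ there is a clean state in which $Y\setminus Y'$ has at most $|T|b$ elements and $X\setminus X'$ has probability at most $|T|/(2|Y|^2)$.*

PROOF: Let $Z$ be the disjoint union of $Y$ and $X$. For $\lambda\in[0,1]^Z$ and $\tau\in(0,1)$, consider the state

$$Y_\tau=\{y:\lambda_y<\tau\},\qquad X_\tau=\{\chi:\lambda_\chi<1-\tau\}.$$

For $z\in Z$, let $\mu_z(\lambda)$ be the Lebesgue measure of the set of $\tau$ for which $z$ is an error of this state. An error must be present in the state, so

$$\mu_z(\lambda)\le1-\lambda_z.\tag{4}$$

The states defined by $\lambda$ and $\lambda'$ differ only for a set of $\tau$ of measure at most $\sum_z|\lambda_z-\lambda'_z|$. Hence each $\mu_z$ is continuous. Put $M=|Z|+1$. By Brouwer's theorem, a continuous map of the cube $[0,1]^Z$ into itself has a fixed point. So there is $\lambda$ with

$$\lambda_z=\min\{1,\,M\mu_z(\lambda)\}\qquad\text{for all }z\in Z.$$

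If $M\mu_z(\lambda)\ge1$, then $\lambda_z=1$, and (4) gives $\mu_z(\lambda)=0$, which is absurd. Therefore $\lambda_z=M\mu_z(\lambda)<1$ for all $z$. In particular $\sum_z\mu_z(\lambda)<1$, so the state at some $\tau_0\in(0,1)$ is clean.

If $z$ is absent from this state, then $\lambda_z>0$. Thus $\mu_z(\lambda)>0$, and $z$ is an error of the state at some $\tau$. As $\tau$ increases, $Y_\tau$ grows and $X_\tau$ shrinks. By (3), for each $\alpha\in T$ the values of $S(\alpha)$ form a chain, and so do the values of $h(\alpha)$. Lemmas 4(b) and 5(b), summed over $T$, give the two bounds. ∎

**THEOREM 3:** *Every derivation $\pi$ in $\Sigma_\Gamma^+$ of the formula $f$ of a graded code satisfies*

$$6\,d(\pi)+|\theta|+1\ \ge\ |Y|/b.$$

PROOF: Suppose not. Let $T$ contain the subexpressions of $\theta$ and, for each instance of A4 in $\pi$, the six expressions

$$\alpha,\quad\beta,\quad\gamma,\quad\alpha\wedge\beta,\quad\alpha\wedge\gamma,\quad(\alpha\wedge\beta)\vee(\alpha\wedge\gamma).$$

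Then $(|T|+1)b<|Y|$. Take the clean state of Lemma 6. As $|Y'|>b$, the set $Y'$ contains a sunflower $F_0$. As $X'$ has probability more than $1/2$, some $\chi\in X'$ does not kill $F_0$. Cleanness has two consequences.

(P1) *For $\alpha\in T$, the family $h(\alpha)$ contains every sunflower inside its support.* Indeed, a colouring in $X'$ that kills all members of $h(\alpha)$ is not in $\operatorname{bad}(h(\alpha))$, so it kills any such sunflower. Hence the sunflower belongs to $\operatorname{cl}h(\alpha)=h(\alpha)$.

(P2) *We have $\operatorname{supp}h(\alpha)=S(\alpha)$ if $\alpha$ is a join, a generator in $T$, or a meet that lies in $T$ together with its two arguments.* For a join this follows from the definition. In the other cases, each point of $S(\alpha)$ lies in a sunflower contained in $S(\alpha)$. That sunflower belongs to $h(\alpha)$, by definition for a generator, and by (P1) applied to the arguments for a meet.

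Consider an instance of A4 in $\pi$. By (2) and (P2),

$$\begin{aligned}\operatorname{supp}h(\alpha\wedge(\beta\vee\gamma))&\subseteq\operatorname{supp}h(\alpha)\cap\big(\operatorname{supp}h(\beta)\cup\operatorname{supp}h(\gamma)\big)\\&=\operatorname{supp}h\big((\alpha\wedge\beta)\vee(\alpha\wedge\gamma)\big).\end{aligned}$$

By (P1), it follows that $h(\alpha\wedge(\beta\vee\gamma))\subseteq h((\alpha\wedge\beta)\vee(\alpha\wedge\gamma))$.

Let $\mathcal I$ consist of the sets $I_{\mathcal E}=\{\alpha:h(\alpha)\subseteq\mathcal E\}$, for closed families $\mathcal E$. Then $\alpha\le_{\mathcal I}\beta$ exactly when $h(\alpha)\subseteq h(\beta)$. Conditions i) and ii) hold because $h$ is monotone on generators and evaluates meets and joins in a lattice. We have just checked iii). So $\mathcal I$ fits $\pi$.

Let $\mathcal E$ be the family of all sunflowers killed by $\chi$. It is closed, since $\chi\in X'$. By (1) and (2), $I_{\mathcal E}$ contains the agreements of $\chi$. Lemma 3 therefore gives $h(\theta)\subseteq\mathcal E$.

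On the other hand, (P2) and induction give $\operatorname{supp}h(\alpha)=\|\alpha\|\cap Y'$ for every subexpression $\alpha$ of $\theta$. Thus $\operatorname{supp}h(\theta)=Y'$, and $F_0\in h(\theta)$ by (P1). But $F_0\notin\mathcal E$, a contradiction. ∎

**Example 2:** Let $t$ be large and let $q$ be a prime between $t^4$ and $2t^4$. Take $\Gamma_0=V\cup\{\top\}$, with the vertices pairwise incomparable, and put $\gamma_u=u$. Let $Y$ consist of the sets $\{(j,P(j)):j\le k\}\cup\{\top\}$, where $P$ ranges over the polynomials of degree less than $t$ modulo $q$. Two such polynomials agree at fewer than $t$ points, so this is a graded code.

Here $|Y|=q^t$ and $rk=O(t^3\log t)$, so $|Y|/b\ge3^t$ for large $t$. The explicit formula $f$ has length $O(t^{14})$. For large $t$, every derivation of it in $\Sigma_\Gamma^+$ has $d(\pi)\ge2^t$ and $g(\pi)\ge2^t$.

### 4.5 ARBITRARY PARTIAL ORDERS

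To approach the bound of Theorem 1, we need a code that uses a large part of $\Omega$.

**LEMMA 7:** *For every integer $e\ge6$ there is a constant $c_0$ such that every $\Gamma_0$ with $J>2n$ has a graded code satisfying $|f|\le n^{c_0}$ and $|Y|/b\ge J^{1-6/e}/(4n^7)$.*

PROOF: Choose $m$ such that $\Omega_m=\{y\in\Omega:|y|=m\}$ has at least $J/n>2$ members. Then $1\le m\le n-1$.

We first express negation on $\Omega_m$, following [Berkowitz 1982]. The majority function of $N$ variables has a monotone formula of size $O(N^{5.3})$ [Valiant 1984]. Fixing inputs and eliminating constants gives monotone formulas of polynomial size for all nonconstant threshold functions. For a generator $a$, let $\bar a$ be such an expression stating that at least $m$ generators other than $a$ are present. For $y\in\Omega_m$, we have $y\in\|\bar a\|$ exactly when $a\notin y$.

A parity of at most $n$ variables, or its negation, has a formula of size $O(n^2)$ over $\wedge$, $\vee$ and literals. View the members of $\Omega_m$ as vectors in $\mathbb F_2^n$. Replacing each negative literal $\neg a$ by $\bar a$, we see that every affine equation is defined on $\Omega_m$ by an expression of length polynomial in $n$.

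Now put

$$t=\left\lceil\frac{\log_2(2J)}{e\log_2n}\right\rceil,$$

so that $1\le t\le n$ and $k\le2n^2$. Let $q=2^\ell$ be the least power of two with $q\ge kn^e$, and identify $\{1,\dots,q\}$ with $\mathbb F_2^\ell$. Choose independent uniformly random linear maps $L_1,\dots,L_k:\mathbb F_2^n\to\mathbb F_2^\ell$.

Two distinct vectors have equal images under at least $t$ of these maps with probability at most $(k/q)^t\le n^{-et}\le1/(2J)$. So a given member of $\Omega_m$ has such a partner in $\Omega_m$ with probability at most $1/2$. Fix maps for which at least half the members have no partner, and let $Y$ consist of those members. Then $|Y|\ge J/(2n)>1$.

Let $\gamma_{(j,v)}$ define the condition $L_jy=v$ on $\Omega_m$, as a meet of $\ell$ affine equations. This gives a graded code. For fixed $e$, the numbers $k$ and $q$ and the lengths of the $\gamma_u$ are polynomial in $n$. Hence so is $|f|$.

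Finally, $r\le4n$, so $rk\le8n^3\le n^6$. Since $n^{e(t-1)}<2J$, we get

$$b\le n^{6t}\le n^6(2J)^{6/e}\le2n^6J^{6/e}.$$

Together with $|Y|\ge J/(2n)$, this proves the lemma. ∎

**THEOREM 4 (Lower bound):** *For every $0<\varepsilon<1$ there is a constant $c$ with the following property. For every $\Gamma_0$ with $J\ge n^c$, there is a theorem $f$ of $\Sigma_\Gamma$, without nested modalities and of length at most $n^c$, such that every derivation $\pi$ of $f$ in $\Sigma_\Gamma^+$ satisfies*

$$d(\pi)\ge J^{1-\varepsilon}\qquad\text{and}\qquad g(\pi)\ge J^{1-\varepsilon}.$$

PROOF: Take $e=\lceil12/\varepsilon\rceil$, the constant $c_0$ of Lemma 7, and $c=2(c_0+12)/\varepsilon$. If $J\ge n^c$, then $J>2n$ and $J^{\varepsilon/2}\ge n^{c_0+12}\ge32n^{c_0+7}$. The code of Lemma 7 therefore satisfies

$$|Y|/b\ \ge\ 8n^{c_0}J^{1-\varepsilon}\ \ge\ 6J^{1-\varepsilon}+|\theta|+1.$$

Apply Lemma 3 and Theorems 2 and 3. ∎

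Theorems 1 and 4 answer the question of the introduction. Over a class of posets, either cost can be bounded by a fixed polynomial in $n$ and $|f|$ if and only if $J$ is polynomially bounded in $n$ on that class.

## 5. STRENGTHENING THE SYSTEM

The lower bound is not caused by an unfortunate choice of axiom schemes. Call a *law* any theorem of the system of Section 2.2 over a poset consisting of $\top$ and pairwise incomparable generators. Its *instances* over $\Gamma_0$ are obtained by replacing those generators by expressions, and its atoms by formulas.

**THEOREM 5:** *Fix finitely many laws, and add all their instances to $\Sigma_\Gamma^+$ as axioms. Every derivation of the formula of Theorem 4 still has at least $J^{1-\varepsilon}/C$ lines, where $C$ depends only on the laws.*

PROOF: Fix a derivation of each law, and let $C\ge1$ bound their numbers of instances of A4. Replace the generators by expressions throughout such a derivation. All axioms and rules are preserved, except that A5 becomes $\alpha\sqsubseteq\top$, which is derivable without A4. An application of (Sub) then replaces the atoms. So a derivation with $s$ lines in the enlarged system yields a derivation $\pi$ in $\Sigma_\Gamma^+$ with $d(\pi)\le Cs$. ∎

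A rule acting on the generators is a different matter. Let (Perm) be the rule that applies to a theorem an automorphism of $\Gamma_0$ and a permutation of the atoms fixing $p_0$. These operations preserve derivations, so (Perm) adds no theorems to $\Sigma_\Gamma$.

**THEOREM 6:** *In $\Sigma_\Gamma$ with (Perm), the formulas of Example 2 have derivations of total length polynomial in $t$.*

PROOF: For $0\le j\le k$, keep all vertices of the first $j$ columns and only the first vertex of every other column. Let $H_j$ and $\theta_j$ be defined like $H$ and $\theta$ from these vertices. We derive $H_j\to[\theta_j]p$ by induction on $j$. The case $j=k$ is $f$.

For $j=0$ there are $k$ vertices and $k-1$ colours. So $H_0$ tautologically implies the disjunction of the formulas $[u\wedge u']p$ over distinct kept vertices. Each $\theta_0\sqsubseteq u\wedge u'$ has a short elementary derivation, and R3 concludes.

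For $j\ge1$, let $\kappa$ be the meet of the factors of $\theta_j$ other than the $j$-th. In $H_{j-1}\to[\theta_{j-1}]p$, exchange the generators $(j,1)$ and $(j,v)$, together with their atoms. Propositional reasoning and rearrangement of meets give $H_j\to[\kappa\wedge\gamma_{(j,v)}]p$ for every $v\le q$. Using A1, A4 and R3 $q-1$ times each, we obtain $H_j\to[\kappa\wedge\bigvee_v\gamma_{(j,v)}]p$, and a last rearrangement gives $H_j\to[\theta_j]p$. There are polynomially many lines, each of polynomial length. ∎

On these formulas, then, renaming grades is exponentially more efficient than substituting arbitrary formulas for atoms.

## 6. RELATED WORK

The logic and its axiom system are those of [Chatalic & Froidevaux 1992], which does not study the size of derivations. Reducing compound modalities to basic ones, as in Lemma 2, is familiar from Boolean modal logic [Gargov & Passy 1990]. Theorem 1 only adds a count of the axioms used.

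The closest lower bounds are those of [Hrubeš 2007] for K, K4, S4 and related logics. They turn lower bounds for monotone circuits into exponential lower bounds on the number of lines. Our use of a colouring principle follows that work. [Jeřábek 2009] extends it to transitive logics of unbounded branching, and proves that substitution gives an exponential speed-up for them. Recent work carries the method to linear logics [Tabatabai & Jalali 2026], [Tabatabai 2026].

To our knowledge, no superpolynomial lower bound had been proved for a modal axiom system with the substitution rule, nor for the number of instances of lattice distributivity needed by formulas of polynomial length. Our results depend on a growing set of grades. They give no superpolynomial bound for a fixed $\Gamma_0$, for the unimodal logic K with substitution, or for classical Frege systems.

The combinatorial ingredients come from monotone circuit complexity. Sunflowers, random colourings and lattices of approximators are used in [Razborov 1985] and [Alon & Boppana 1987], and graphs of polynomials in [Andreev 1985]. Theorem 2 is essentially a lower bound by the fusion method [Karchmer 1993], whose relation to cyclic circuits is treated in [Cavalar & Oliveira 2025]. We claim no new technique for it. Bounding exceptional sets along a whole chain is an idea from lower bounds for monotone real circuits [Haken & Cook 1999], [Garg et al. 2018]. The averaging over thresholds in Lemma 6 is the extension of set functions described in [Lovász 1983].

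The new step is the fixed point construction of Lemma 6 and its use in Theorem 3. It gives a lattice in which prescribed instances of distributivity hold exactly, at a cost independent of the size of their expressions.

## CONCLUSION AND PERSPECTIVES

The number $J$ of antichains governs how much of the calculus of grades is needed for completeness. On theorems of polynomial length, passing to normal forms uses at most $J$ times a polynomial number of instances of distributivity and of intermediate grades. When $J$ exceeds a sufficiently large power of $n$, the worst case requires $J^{1-\varepsilon}$ of each. Finitely many additional laws do not remove the resulting lower bound on length, whereas renaming of grades removes it for the formulas of Example 2.

Two questions remain. The degree of the polynomial in Theorem 4 depends on $\varepsilon$, and we do not know whether theorems of one fixed polynomial length can require $J/n^{O(1)}$ instances. We also know no superpolynomial lower bound for the system in which both formulas and grades may be substituted.
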